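# A SHORT PROOF OF BERTSEKAS'S CONVERGENCE THEOREM FOR AVERAGE COST VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas introduced a value iteration method for finite average cost Markovian decision problems whose stationary policies are all unichain and share a recurrent state. He proved that it converges geometrically when the stepsizes are small enough and bounded away from zero. We give a short, self-contained proof of this theorem under the same assumptions. After a linear change of variables adapted from Akian and Gaubert, an iteration with a small enough stepsize $\gamma$ is a sup-norm contraction of modulus $1-\gamma$, jointly in the differential costs and the average cost estimate. The same argument covers the Gauss–Seidel version. It also gives an explicit stepsize threshold, which for the Jacobi version is optimal in the worst case up to a factor of $\pi^2$.

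**Key words.** dynamic programming, average cost, value iteration, contraction mapping

**AMS subject classifications.** 90C40, 90C39, 49L20

## 1. Introduction.

Consider a Markovian decision problem on the states $1,\dots,n$. Applying a control $u$ from the finite set $U(i)$ at state $i$ costs $g(i,u)$ and moves the system to state $j$ with probability $p_{ij}(u)$. A policy $\{\mu_0,\mu_1,\dots\}$ applies the control $\mu_k(x_k)\in U(x_k)$ when the state at time $k$ is $x_k$. Its average cost from state $i$ is

$$\limsup_{K\to\infty}\frac1K\,E\left\{\sum_{k=0}^{K-1}g\big(x_k,\mu_k(x_k)\big)\,\middle|\,x_0=i\right\}.$$

If all the $\mu_k$ equal one function $\mu$, we speak of the stationary policy $\mu$. Our standing hypothesis is that of Bertsekas [Ber98].

*Assumption 1:* The Markov chain of every stationary policy has exactly one recurrent class, and this class contains state $n$.

The optimal average cost then has the same value $\lambda^*$ from every initial state. This classical fact will also follow from our proof.

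The method of [Ber98] comes from a stochastic shortest path problem, the $\lambda$-SSP, which has stage costs $g(i,u)-\lambda$ and terminates at the first transition into $n$. For a stationary policy $\mu$, let $g_\mu$ be the vector with components $g(i,\mu(i))$, and let $P_\mu$ be the transition matrix of $\mu$ with its last column replaced by zeros. Under Assumption 1, termination occurs with probability one from every state. Hence $P_\mu^k\to0$, and

$$(I-P_\mu)^{-1}=I+P_\mu+P_\mu^2+\cdots\quad\text{has nonnegative entries.}\tag{1}$$

With $e=(1,\dots,1)$, the vectors of expected times and expected costs up to termination are

$$N_\mu=(I-P_\mu)^{-1}e,\qquad h_{\mu,\lambda}=(I-P_\mu)^{-1}(g_\mu-\lambda e).\tag{2}$$

The optimal cost of the $\lambda$-SSP is $h_\lambda(i)=\min_\mu h_{\mu,\lambda}(i)$.

Define $F:\mathbb R^n\to\mathbb R^n$ by

$$F_i(h)=\min_{u\in U(i)}\left[g(i,u)+\sum_{j=1}^{n-1}p_{ij}(u)h(j)\right],\qquad i=1,\dots,n.$$

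The Jacobi version of the method starts from any pair $(h^0,\lambda^0)$ and sets

$$h^{k+1}=F(h^k)-\lambda^ke,\qquad \lambda^{k+1}=\lambda^k+\gamma^kh^{k+1}(n).\tag{3}$$

The main theorem of [Ber98], Proposition 1 there, states that $(h^k,\lambda^k)$ converges geometrically to $(h_{\lambda^*},\lambda^*)$, provided the stepsizes $\gamma^k$ are bounded away from zero and do not exceed a positive threshold that depends on the problem. Proposition 3 there is the same statement for the Gauss–Seidel version.

The original proof follows the distance from $h^k$ to the moving target $h_{\lambda^k}$, together with the distance from $\lambda^k$ to $\lambda^*$. It uses the weighted sup-norm contraction property of $F$ and two-sided bounds on the slopes of $\lambda\mapsto h_\lambda$. It then introduces three auxiliary values of $\lambda$ and distinguishes three cases on each side of $\lambda^*$. The Gauss–Seidel version needs a further Lipschitz estimate.

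Later analyses of related methods keep the moving target. Abounadi, Bertsekas, and Borkar [ABB01] treat a Q-learning version by two-time-scale stochastic approximation. Chandak, Haque, and Bambos [CHB25] obtain finite-time bounds for that version from two coupled Lyapunov inequalities. Their argument rests on three separate properties: contraction for fixed $\lambda$, Lipschitz dependence of the fixed point on $\lambda$, and contraction of the scalar iteration driven by that fixed point. Anugu, Pang, and Sassone [APS26] extend the method to risk-sensitive control by proving local versions of the contraction and slope estimates of [Ber98].

We dispense with the moving target by showing that, for small stepsizes, (3) is itself a contraction in a fixed norm on pairs $(h,\lambda)$. The verification consists of one estimate for the update of $h$ and two short consequences of the triangle inequality. It has no cases and uses nothing about the dependence of $h_\lambda$ on $\lambda$. Nor does it assume that Bellman's equation has a solution.

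The norm is built from two known ideas. The first is the classical use of the maximal expected termination times $v_i=\max_\mu N_\mu(i)$ as weights (see [Vei69], [BeT96, Prop. 2.2]). The second, which is the earlier work closest to our argument, is due to Akian and Gaubert [AkG13, Thm. 13]. They use the variables $\lambda+h(i)/v_i$, for pairs with $h(n)=0$, to reduce a mean payoff problem to a discounted one. Identity (9) below is essentially theirs (see [AGQS19, Lemma 3]).

The contraction of Akian and Gaubert is a different algorithm from (3). In our notation, it takes $\gamma^k=1/v_n$ and then subtracts $(\lambda^{k+1}-\lambda^k)v$ from $h^{k+1}$, so it needs the vector $v$ at every step. What we add is that the uncorrected iteration (3) also contracts, once $\lambda$ is kept as an extra coordinate and the stepsize is small.

Section 2 proves the theorem for (3), and section 3 treats the Gauss–Seidel version. Section 4 gives two examples that limit how far the constants can be improved.

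## 2. Convergence analysis.

Let

$$v_i=\max_\mu N_\mu(i)\ge1,\qquad \overline N=\max_{i=1,\dots,n}v_i.$$

We need the standard inequality

$$r_i(u):=v_i-1-\sum_{j=1}^{n-1}p_{ij}(u)v_j\ \ge\ 0\qquad\text{for all } i \text{ and } u\in U(i).\tag{4}$$

To verify it, choose $\mu$ to maximize $P_\mu v$ row by row. Every stationary policy $\nu$ satisfies $N_\nu=e+P_\nu N_\nu\le e+P_\mu v$, so $v\le e+P_\mu v$. By (1) and (2), this gives $v\le N_\mu$, and hence $v=N_\mu$. Thus $v=e+P_\mu v\ge e+P_\nu v$ for all $\nu$, which is (4).

On $\mathbb R^n\times\mathbb R$ we use the norm

$$\|(h,\lambda)\|=\max\left\{|\lambda|,\ \max_{i=1,\dots,n}\frac{|h(i)+v_i\lambda|}{v_i}\right\}.\tag{5}$$

Let $T_\gamma$ denote one iteration of (3) with stepsize $\gamma$:

$$T_\gamma(h,\lambda)=\big(h',\ \lambda+\gamma h'(n)\big),\qquad\text{where } h'=F(h)-\lambda e.$$

The next proposition contains the main theorem of [Ber98], with explicit constants.

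**PROPOSITION 1.** *Let Assumption 1 hold, and set*

$$\overline\gamma=\frac1{2v_n\overline N}.\tag{6}$$

*For each $\gamma\in(0,\overline\gamma]$, the mapping $T_\gamma$ is a contraction of modulus $1-\gamma$ in the norm (5), and its fixed point is $(h_{\lambda^*},\lambda^*)$. In particular, if $0<\underline\gamma\le\gamma^k\le\overline\gamma$ for all $k$, then every sequence generated by (3) satisfies*

$$\big\|(h^k-h_{\lambda^*},\,\lambda^k-\lambda^*)\big\|\le(1-\underline\gamma)^k\,\big\|(h^0-h_{\lambda^*},\,\lambda^0-\lambda^*)\big\|.\tag{7}$$

*Proof.* Take any two points of $\mathbb R^n\times\mathbb R$. Let $(d,\delta)$ be their difference, let $(d',\delta')$ be the difference of their images under $T_\gamma$, and put $B=\|(d,\delta)\|$. Thus

$$|\delta|\le B,\qquad |d(j)+v_j\delta|\le v_jB,\quad j=1,\dots,n.\tag{8}$$

A difference of two minima over $U(i)$ lies between the smallest and the largest difference of corresponding terms. Therefore $d'(i)+v_i\delta$ lies between the smallest and the largest value, over $u\in U(i)$, of

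$$\sum_{j=1}^{n-1}p_{ij}(u)d(j)+(v_i-1)\delta=\sum_{j=1}^{n-1}p_{ij}(u)\big(d(j)+v_j\delta\big)+r_i(u)\delta.\tag{9}$$

By (4) and (8), the right-hand side has absolute value at most $\big(\sum_{j<n}p_{ij}(u)v_j+r_i(u)\big)B=(v_i-1)B$. Hence

$$|d'(i)+v_i\delta|\le(v_i-1)B,\qquad i=1,\dots,n.\tag{10}$$

Since $\delta'=\delta+\gamma d'(n)$ and $\gamma v_n\le1$, it follows that

$$|\delta'|=\big|(1-\gamma v_n)\delta+\gamma\big(d'(n)+v_n\delta\big)\big|\le(1-\gamma v_n)B+\gamma(v_n-1)B=(1-\gamma)B.\tag{11}$$

From (8) and (10) we also have $|d'(n)|\le(2v_n-1)B$. So, for every $i$,

$$\frac{|d'(i)+v_i\delta'|}{v_i}\le\frac{|d'(i)+v_i\delta|}{v_i}+\gamma|d'(n)|\le\left(1-\frac1{v_i}+2\gamma v_n-\gamma\right)B\le(1-\gamma)B,\tag{12}$$

where the last step uses $2\gamma v_n\le1/\overline N\le1/v_i$. Together, (11) and (12) give $\|(d',\delta')\|\le(1-\gamma)B$, which is the contraction property.

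It remains to identify the unique fixed point $(h,\lambda)$ of $T_\gamma$, which we do by the usual verification argument. The fixed point satisfies $h(n)=0$ and $h=F(h)-\lambda e$, so it solves Bellman's equation

$$\lambda+h(i)=\min_{u\in U(i)}\left[g(i,u)+\sum_{j=1}^{n}p_{ij}(u)h(j)\right],\qquad i=1,\dots,n.$$

Let $\mu^*$ attain these minima. For any policy and initial state,

$$E\big\{g(x_k,\mu_k(x_k))\big\}\ge\lambda+E\{h(x_k)\}-E\{h(x_{k+1})\},$$

with equality under $\mu^*$. Averaging over $k$ shows that $\lambda$ is the optimal average cost from every state, so $\lambda=\lambda^*$. Likewise, $(I-P_\mu)h\le g_\mu-\lambda^*e$ for every $\mu$, with equality for $\mu^*$. By (1) and (2), $h\le h_{\mu,\lambda^*}$, again with equality for $\mu^*$. Thus $h=h_{\lambda^*}$.

Because the fixed point does not depend on $\gamma$, iteration $k$ multiplies the distance to it by at most $1-\gamma^k$. This proves (7). $\square$

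## 3. Convergence analysis of the Gauss–Seidel version.

By a *sweep* we mean a finite list of states in which every state appears at least once. A Gauss–Seidel iteration holds $\lambda$ fixed and, for each state $i$ of a sweep in turn, makes the replacement

$$h(i)\leftarrow F_i(h)-\lambda,\tag{13}$$

always using the current vector $h$. It then replaces $\lambda$ by $\lambda+\gamma h(n)$. The sweep $1,2,\dots,n$ gives the method of [Ber98, section 3], so the following result includes Proposition 3 of that paper.

**PROPOSITION 2.** *Let Assumption 1 hold, and let $\overline\gamma$ be given by (6). For any sweep and any $\gamma\in(0,\overline\gamma]$, the Gauss–Seidel iteration is a contraction of modulus $1-\gamma$ in the norm (5), with fixed point $(h_{\lambda^*},\lambda^*)$. If $0<\underline\gamma\le\gamma^k\le\overline\gamma$ for all $k$, the iterates satisfy (7), even if the sweep changes with $k$.*

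*Proof.* Run the sweep from two points at distance $B$, and let $(d,\delta)$ denote their current difference. Initially (8) holds. Whenever (8) holds, the derivation of (10) shows that the replacement (13) makes $|d(i)+v_i\delta|\le(v_i-1)B$. The replacement changes no other component, so (8) continues to hold. At the end of the sweep, (10) therefore holds for every state, and (11) and (12) apply as written.

By Proposition 1, $h_{\lambda^*}=F(h_{\lambda^*})-\lambda^*e$ and $h_{\lambda^*}(n)=0$. Hence neither (13) nor the update of $\lambda$ moves the pair $(h_{\lambda^*},\lambda^*)$. This pair is thus the fixed point for every sweep and stepsize, and (7) follows. $\square$

## 4. Stepsize selection and examples.

The modulus $1-\gamma$ cannot be lowered in general. If $p_{in}(u)=1$ for all $i$ and $u$, then $h^{k+1}(n)=\lambda^*-\lambda^k$, and so

$$\lambda^{k+1}-\lambda^*=(1-\gamma^k)(\lambda^k-\lambda^*).$$

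The threshold (6) may be conservative for a particular problem. However, Proposition 1 becomes false if $\overline\gamma$ is replaced by $\pi^2\overline\gamma$, so the quadratic dependence on the termination times is unavoidable in the worst case.

To see this, take $n\ge2$, one control per state, zero costs, and the deterministic cycle $n\to n-1\to\cdots\to1\to n$. Assumption 1 holds, $v_i=i$, and $\overline\gamma=1/(2n^2)$. With a constant stepsize $\gamma$ and the convention $h^k(0)=0$, iteration (3) reads

$$h^{k+1}(i)=h^k(i-1)-\lambda^k,\qquad\lambda^{k+1}=\lambda^k+\gamma h^{k+1}(n).\tag{14}$$

Choose

$$\gamma=1-\cos(\pi/n)<\frac{\pi^2}{2n^2}=\pi^2\overline\gamma,\qquad\omega=\exp\big(\pi\sqrt{-1}/n\big),$$

and define, in terms of the powers of $\omega$,

$$\lambda^k=\operatorname{Re}\,\omega^k,\qquad h^k(i)=-\operatorname{Re}\sum_{j=1}^{i}\omega^{k-j}.$$

The first equation of (14) holds by inspection. Since $\omega^n=-1$ and $(\omega-1)(1-\omega^{-1})=-2\gamma$, we have

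$$\gamma h^{k+1}(n)=\operatorname{Re}\frac{-2\gamma\,\omega^k}{1-\omega^{-1}}=\operatorname{Re}\big[(\omega-1)\omega^k\big]=\lambda^{k+1}-\lambda^k,$$

which is the second equation. Thus (3) generates the sequence $\lambda^k=\cos(k\pi/n)$, which does not converge.

## 5. Conclusions.

Under Assumption 1, and for positive stepsizes at most $1/(2v_n\overline N)$, the Jacobi and Gauss–Seidel iterations of [Ber98] are contractions in one common norm and have the same fixed point. Both convergence theorems of that paper therefore follow from the single estimate (10). Like those theorems, our results concern the iteration without projection. They do not address the projection onto error bounds or the larger adaptive stepsizes used in the experiments of [Ber98].
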